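# The Exact Tolerance of Damped Iteratively Regularized Gauss-Newton Methods to Inexact Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped iteratively regularized Gauss-Newton method for an ill-posed equation $F(x)=0$ in real Hilbert spaces, when every correction is computed with a relative error of at most $\mu<1$. Suppose that $F'$ has Lipschitz constant $L$, and that the solution $x^*$ and the test function $u_0$ satisfy $x^*-u_0=F'(x^*)^*w$ with $L\|w\|\le\theta$. We prove that convergence can be guaranteed for all such problems and errors if and only if $\theta<1$ and $\mu^2+\theta^2/4<1$. In this region the method converges from any initial point, provided the relaxation parameter is below an explicit bound and the regularization parameter starts large enough and decreases slowly enough. Geometric decrease is allowed. For perturbed data, a priori stopping gives the optimal order for source exponents between $1/2$ and $1$. We also find the exact tolerance for local convergence when $w$ has arbitrary size and the curvature of $\langle w,F\rangle$ lies in a given interval $[a,b]$ with $b<1$.

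**Key words:** nonlinear least squares, iterative regularization, Gauss-Newton type methods, approximate inverse, Lyapunov function.

## 1 Introduction

Parameter identification and other inverse problems lead to an equation

$$F(x)=0,\tag{1.1}$$

or to the minimization of $\frac12\|F(x)\|^2$, where $F$ acts between real Hilbert spaces $H_1$ and $H_2$ and the range of $F'$ need not be closed. In large problems the linear systems of a regularized Gauss-Newton method are solved only approximately. One would like to know how crude these solutions may be before convergence is lost.

The iteratively regularized Gauss-Newton method is due to Bakushinskii [1]. When $F'$ is only known to be Lipschitz continuous, with constant $L$, its analysis rests on the representation

$$x^*-u_0=F'(x^*)^*w,\qquad L\|w\|\le\theta,\tag{1.2}$$

where $x^*$ is a solution and $u_0$ is a test function. Convergence rates and stopping rules are established in [2, 8, 9] for exact linear solves and sufficiently small $\theta$. Variable step sizes are treated in [17], and inexact inner iterations in [13]. Nonlocal methods that follow the minimizers of the Tikhonov functional are developed in [12, 16]; see [11] for a recent analysis of the iteratively regularized gradient method. For Tikhonov regularization itself the condition $\theta<1$ suffices [4], and it can be replaced by a second-order condition on $\langle w,F\rangle$ [7].

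The work closest to ours is that of Kangro and Vaarmann [10]. They consider a damped method in which the inverse operator has relative error at most $\mu$. They prove linear convergence for exact data, twice differentiable $F$ and $w=F'(x^*)v$. Their hypotheses require $\mu\le\|v\|$ and relaxation parameters within $\|v\|$ of one. They also force

$$\theta<\frac14\Big(\frac{1-\mu}{1+\mu}\Big)^2\tag{1.3}$$

(see Remark 2). The purpose of this paper is to show that for the same method, with suitably chosen parameters, the exact condition is

$$\theta<1,\qquad \mu^2+\frac{\theta^2}{4}<1.\tag{1.4}$$

For instance, at $\mu=1/2$ condition (1.3) requires $\theta<1/36$, whereas (1.4) admits every $\theta<1$ for all $\mu\le\sqrt3/2$.

Theorem 1 is a local result under curvature bounds, with no restriction on the size of $w$. Theorem 2 gives convergence under (1.4) from any initial point, if $F'$ is Lipschitz on a large enough ball. Theorem 3 shows that the tolerance in both results is exact: beyond it, no prescribed damping or regularization sequence protects the method.

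The main tool is a Lyapunov function of Lur'e type, that is, a quadratic form plus a multiple of the potential of the nonlinearity. This idea comes from control theory. Control methods were applied to gradient methods with relative errors in [5, 14], and worst-case bounds for inexact Newton methods on convex problems are given in [3]. The particular function used below and the threshold (1.4) are, to our knowledge, new.

## 2 Methods and Convergence Theorems

Put $M(x,\alpha)=F'(x)^*F'(x)+\alpha I$ and $M_k=M(x_k,\alpha_k)$. We consider the method of [10],

$$x_{k+1}=x_k-\varepsilon_kD_k\big[F'(x_k)^*F(x_k)+\alpha_k(x_k-u_0)\big],\tag{2.1}$$

where the operators $D_k$ are subject only to

$$\|I-D_kM_k\|\le\mu<1.\tag{2.2}$$

They need not be self-adjoint and may depend on the iterates in any way. Every inner solver that returns the correction with relative error at most $\mu$ is covered, since its output corresponds to $D_k=(I-E_k)M_k^{-1}$ with an operator $E_k$ of rank at most one and norm at most $\mu$.

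Let $B(x,R)$ denote a closed ball. We assume that $F$ is Fréchet differentiable in a neighbourhood of $B(x^*,R)$ and that, for some $L>0$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in B(x^*,R).\tag{2.3}$$

With $A=F'(x^*)$, we suppose that

$$\|F(x^*)\|\le\delta,\qquad x^*-u_0=A^*w,\qquad w\perp\ker A^*.\tag{2.4}$$

The last relation selects the source element of least norm. The case $\delta=0$ is equation (1.1), and $\delta>0$ covers perturbed data. A constant is called independent of $\delta$ if it does not change when a fixed element is added to $F$.

Let $a\le b<1$, $m=(a+b)/2$ and $\rho=(b-a)/2$. Our curvature condition is

$$\|(F'(x)-F'(y))^*w-m(x-y)\|\le\rho\|x-y\|,\qquad x,y\in B(x^*,R).\tag{2.5}$$

For twice continuously differentiable $F$ it means that $a\|h\|^2\le\langle w,F''(x)(h,h)\rangle\le b\|h\|^2$. If $L\|w\|\le\theta<1$, then (2.5) follows from (2.3) with $a=-\theta$, $b=\theta$.

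The condition on the accuracy of $D_k$ is

$$\mu^2+\kappa^2<1,\qquad\text{where}\quad\kappa=\frac{\rho}{2-m}=\frac{b-a}{4-a-b}.\tag{2.6}$$

Put $\nu=\max\{1,1-m\}$, $\Lambda=\nu(1+2\kappa)+\kappa(1+\rho)$ and

$$\bar\varepsilon=\frac1\Lambda\min_{t\ge1/(1+\mu)}\big[(1-\mu^2)t^2-2\kappa t+1\big]=\begin{cases}\dfrac{2(1-\kappa)}{(1+\mu)\Lambda},&\mu+\kappa\le1,\\[3mm]\dfrac{1-\mu^2-\kappa^2}{(1-\mu^2)\Lambda},&\mu+\kappa>1.\end{cases}\tag{2.7}$$

Under (2.6) we have $0<\bar\varepsilon\le2$. For $a=-\theta$, $b=\theta$ the constants are $\kappa=\theta/2$ and $\Lambda=(1+\theta)(1+\theta/2)$.

We fix $\varepsilon\in(0,\bar\varepsilon)$ and choose positive parameters with

$$\varepsilon_k\le\varepsilon,\qquad\sum_k\varepsilon_k=\infty,\qquad\exp(-\eta\varepsilon_k)\le\frac{\alpha_{k+1}}{\alpha_k}\le1,\qquad\alpha_k\to0,\tag{2.8}$$

where $\eta>0$ will be restricted below. Conditions (2.2), (2.6) and (2.8) are in force throughout this section. We write $t_k=\varepsilon_0+\dots+\varepsilon_{k-1}$. A positive constant is called *basic* if it depends only on $a,b,\mu,\varepsilon$.

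The first lemma treats a model of the error recursion and is the source of condition (2.6).

**Lemma 1.** *There are basic constants $\gamma,\sigma$ and $K\ge1$ with the following property. Let $P$ be self-adjoint, $0\le P\le I$. Let $\chi$ be a functional on $B=B(0,r)$ whose gradient $g$ is $\rho$-Lipschitz, with $\chi(0)=0$ and $g(0)=0$. Put*

$$z(e)=(I-mP)e-Pg(e).$$

*Let $f\ge0$ and $K(\|e_j\|+f)\le r$. Suppose that, whenever $j\le k<n$ and $e_k\in B$,*

$$e_{k+1}=e_k-\varepsilon_k\big(z(e_k)-\zeta_k+\xi_k\big),\qquad\|\zeta_k\|\le\mu\|z(e_k)\|,\qquad\|\xi_k\|\le\sigma\|e_k\|+2f.$$

*Then, for $j\le k\le n$, we have $e_k\in B$ and*

$$\|e_k\|\le K\big(\exp(-\gamma(t_k-t_j))\|e_j\|+f\big).$$

*Proof.* Put $\tau=1/(2-m)$, $S=I-mP$ and $Q=(P-\tau I)S^{-1}$. These operators commute, and $\nu_0I\le S\le\nu I$ with $\nu_0=\min\{1,1-m\}>0$. On $[0,1]$ the function $(t-\tau)/(1-mt)$ increases from $-\tau$ to $\tau$, so $\|Q\|\le\tau$. Also $\|P-\tau I\|\le\tau\nu$ and $\tau\rho=\kappa$. Writing $g=g(e)$ and $z=z(e)$, define

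$$V(e)=\langle Se,e\rangle-2\tau\chi(e)-2\langle(P-\tau I)g,e\rangle+\langle QPg,g\rangle.$$

*Step 1: increments of $V$.* Let $e,e+d\in B$. Put $g_1=g(e+d)-g$ and $\chi_1=\chi(e+d)-\chi(e)-\langle g,d\rangle$. Then $\|g_1\|\le\rho\|d\|$ and $|\chi_1|\le\rho\|d\|^2/2$. Expanding and using $(P-\tau I)e-QPg=Qz$, we find

$$\begin{aligned}V(e+d)-V(e)={}&2\langle z,d\rangle-2\langle g_1,Qz\rangle\\&+\langle Sd,d\rangle-2\tau\chi_1-2\langle(P-\tau I)g_1,d\rangle+\langle QPg_1,g_1\rangle.\end{aligned}$$

The second line is at most $(\nu+\kappa+2\kappa\nu+\kappa\rho)\|d\|^2$. Hence

$$V(e+d)-V(e)\le2\langle z,d\rangle+2\kappa\|z\|\|d\|+\Lambda\|d\|^2.\tag{2.9}$$

In particular, $V(d)\le\Lambda\|d\|^2$ on $B$.

*Step 2: positivity of $V$.* Put $y=S^{-1}Pg$, so that $z=S(e-y)$. Since $b<1$, the number $\vartheta=\rho/(1-m)$ is less than one. From $0\le S^{-1}P\le(1-m)^{-1}I$ we get

$$\|y\|\le\vartheta\|e\|,\qquad\rho\|y\|^2\le\langle g,y\rangle.$$

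In particular $y\in B$, and therefore

$$\chi(e)+\langle g,y-e\rangle-\tfrac\rho2\|y-e\|^2\le\chi(y)\le\tfrac\rho2\|y\|^2.$$

Rearranging the definition of $V$ and using these inequalities gives

$$\begin{aligned}V(e)&=\langle S(e-y),e-y\rangle+2\tau\big(\langle g,e\rangle-\chi(e)\big)-\tau\langle g,y\rangle\\&\ge(\nu_0-\kappa)\|e-y\|^2+\tau\big(\langle g,y\rangle-\rho\|y\|^2\big).\end{aligned}$$

Here $\kappa<(1-m)/(2-m)<\nu_0$. Consequently,

$$V(e)\ge(\nu_0-\kappa)(1-\vartheta)^2\|e\|^2,\qquad\nu_0(1-\vartheta)\|e\|\le\|z\|\le(\nu+\rho)\|e\|.\tag{2.10}$$

*Step 3: decrease of $V$.* Suppose that $e_k,e_{k+1}\in B$, and put $z=z(e_k)$, $s=z-\zeta_k$. Then $(1-\mu)\|z\|\le\|s\|\le(1+\mu)\|z\|$ and

$$2\langle z,s\rangle=\|z\|^2+\|s\|^2-\|\zeta_k\|^2\ge(1-\mu^2)\|z\|^2+\|s\|^2.$$

By the definition (2.7) of $\bar\varepsilon$,

$$2\langle z,s\rangle-2\kappa\|z\|\|s\|-\varepsilon\Lambda\|s\|^2\ge\Lambda(\bar\varepsilon-\varepsilon)\|s\|^2.$$

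Apply (2.9) with $d=-\varepsilon_k(s+\xi_k)$ and use (2.10). With basic constants $\gamma_1,C_1$ we obtain

$$V(e_{k+1})-V(e_k)\le-\gamma_1\varepsilon_k\|e_k\|^2+C_1\varepsilon_k\big(\|e_k\|\|\xi_k\|+\|\xi_k\|^2\big).$$

For a sufficiently small basic $\sigma$, Young's inequality and $V(e_k)\le\Lambda\|e_k\|^2$ now yield basic constants $\gamma\le1/4$ and $C_2$ such that

$$V(e_{k+1})\le(1-2\gamma\varepsilon_k)V(e_k)+2\gamma\varepsilon_kC_2f^2.$$

As long as $e_j,\dots,e_k\in B$, it follows that $V(e_k)\le\exp(-2\gamma(t_k-t_j))V(e_j)+C_2f^2$. By (2.10), the asserted estimate then holds at the index $k$ with some basic constant $K_1$ in place of $K$.

The recursion also gives $\|e_{k+1}\|\le K_0(\|e_k\|+f)$ with a basic $K_0\ge1$. Take $K=K_0(K_1+1)$. Then $\|e_{k+1}\|\le K(\|e_j\|+f)\le r$, and induction completes the proof. □

We divide the iteration into blocks on which $\alpha_k$ is almost constant. Put $T=\gamma^{-1}\ln(8K)$ and $k_0=0$, and let $k_{i+1}$ be the least index with $t_{k_{i+1}}-t_{k_i}\ge T$. This difference is at most $T+2$. If $\omega:=\eta(T+2)\le1/2$, then (2.8) gives

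$$\tfrac12\alpha_{k_i}\le(1-\omega)\alpha_{k_i}\le\alpha_k\le\alpha_{k_i},\qquad k_i\le k\le k_{i+1}.\tag{2.11}$$

We shall use the standard bounds $\|M(x,\alpha)^{-1}\|\le1/\alpha$ and $\|M(x,\alpha)^{-1}F'(x)^*\|\le1/(2\sqrt\alpha)$.

**Lemma 2.** *There are basic constants $s_0\le1$ and $\eta_0\le1/(2T+4)$ such that the following holds for $\eta\le\eta_0$. Let $j=k_i$, $n=k_{i+1}$, $r=s_0\sqrt{\alpha_j}/L$ and $f\ge0$. Let $\bar x-u_0=F'(\bar x)^*\bar w$. Suppose that (2.3) and (2.5), with $\bar w$ in place of $w$, hold on $B(\bar x,r)$, and that*

$$\big\|M(x,\alpha_k)^{-1}F'(x)^*(F(\bar x)+\alpha_k\bar w)\big\|\le s_0\|x-\bar x\|+f\tag{2.12}$$

*for $x\in B(\bar x,r)$ and $j\le k<n$. If $K(\|x_j-\bar x\|+f)\le r$, then*

$$\|x_k-\bar x\|\le K(\|x_j-\bar x\|+f)\quad(j\le k\le n),\qquad\|x_n-\bar x\|\le\tfrac18\|x_j-\bar x\|+Kf.$$

*Proof.* Put $e_k=x_k-\bar x$, $A_k=F'(x_k)$, $\bar A=F'(\bar x)$, $P=\alpha_jM(\bar x,\alpha_j)^{-1}$ and

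$$\chi(e)=\langle\bar w,F(\bar x+e)-F(\bar x)-\bar Ae\rangle-\tfrac m2\|e\|^2.$$

By (2.5), $\chi$ satisfies the assumptions of Lemma 1. Moreover $z(e)=e-Ph(e)$, where $h(e)=(F'(\bar x+e)-\bar A)^*\bar w$ and $\|h(e)\|\le(|m|+\rho)\|e\|$.

Let $\|e_k\|\le r$. The remainder $r_k=F(x_k)-F(\bar x)-A_ke_k$ has norm at most $L\|e_k\|^2/2$. Direct substitution gives

$$M_k^{-1}\big[A_k^*F(x_k)+\alpha_k(x_k-u_0)\big]=z(e_k)+R_k,$$

where

$$R_k=(P-\alpha_kM_k^{-1})h(e_k)+M_k^{-1}A_k^*r_k+M_k^{-1}A_k^*(F(\bar x)+\alpha_k\bar w).$$

With $\bar M=M(\bar x,\alpha_k)$ we have $\|P-\alpha_k\bar M^{-1}\|\le1-\alpha_k/\alpha_j\le\omega$. Also

$$\alpha_k(M_k^{-1}-\bar M^{-1})=\alpha_kM_k^{-1}\big[A_k^*(\bar A-A_k)+(\bar A-A_k)^*\bar A\big]\bar M^{-1},$$

and the norm of this operator is at most $L\|e_k\|/\sqrt{\alpha_k}\le2s_0$. Thus

$$\|R_k\|\le\big[(|m|+\rho)(\omega+2s_0)+2s_0\big]\|e_k\|+f.$$

Choose $s_0$ and $\eta_0$ so that the square bracket is at most $\sigma/2$. Since $\|D_kM_k\|\le2$, Lemma 1 applies with $\zeta_k=(I-D_kM_k)z(e_k)$ and $\xi_k=D_kM_kR_k$. It remains to note that $K\exp(-\gamma T)=1/8$. □

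Our estimates use the approximation error of linear Tikhonov regularization,

$$\beta(\alpha)=\|\alpha(A^*A+\alpha I)^{-1}(x^*-u_0)\|.$$

By the spectral theorem, $\beta(\alpha)$ is nondecreasing and $\beta(\alpha)/\alpha$ is nonincreasing.

**Theorem 1.** *Let (2.2)–(2.6) and (2.8) hold with $b<1$, $\varepsilon<\bar\varepsilon$ and $\eta\le\eta_0$. There are basic constants $c,C$ and a number $\bar\alpha>0$, independent of $\delta$ and of the $D_k$, with the following property. If $\alpha_0\le\bar\alpha$ and $L\|x_0-x^*\|\le c\sqrt{\alpha_0}$, then*

$$\|x_k-x^*\|\le C\Big(\frac{\alpha_k}{\alpha_0}\|x_0-x^*\|+\beta(\alpha_k)+\frac{\delta}{\sqrt{\alpha_k}}\Big)$$

*for all $k$ with $L\delta\le c\alpha_k$. In particular, $x_k\to x^*$ if $\delta=0$.*

*Proof.* Take $c=s_0/(9K^2)$. Put $q_\alpha=\alpha(AA^*+\alpha I)^{-1}w$ and $v_\alpha=A^*q_\alpha$. Then $\|v_\alpha\|=\beta(\alpha)$ and

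$$\|q_\alpha\|^2+\beta(\alpha)^2/\alpha=\langle q_\alpha,w\rangle.$$

Since $w\perp\ker A^*$, we have $q_\alpha\to0$ as $\alpha\to0$. Choose $\bar\alpha\le L^2R^2$ so that $L\|q_\alpha\|\le c$ and $L\beta(\alpha)\le c\sqrt\alpha$ for $\alpha\le\bar\alpha$.

Write $M=M(x,\alpha)$. The relation $\alpha w=\alpha q_\alpha+Av_\alpha$ gives a decomposition of the kind used in [2, 8]:

$$\alpha M^{-1}F'(x)^*w=v_\alpha+\alpha M^{-1}(F'(x)-A)^*q_\alpha+M^{-1}F'(x)^*(A-F'(x))v_\alpha.$$

For $\alpha\le\bar\alpha$ its norm is at most $\beta(\alpha)+\frac32c\|x-x^*\|$. Hence (2.12) holds on the $i$-th block for $(\bar x,\bar w)=(x^*,w)$, with

$$f=f_i:=\beta(\alpha_{k_i})+\delta/\sqrt{\alpha_{k_i}}.$$

By (2.11), $f_i\le2f_{i+1}$. If $L\delta\le c\alpha_{k_i}$, then also $Lf_i\le2c\sqrt{\alpha_{k_i}}$. For such $i$ we show by induction that $d_i=\|x_{k_i}-x^*\|$ satisfies

$$d_i\le\frac{\alpha_{k_i}}{\alpha_0}d_0+3Kf_i.$$

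This is clear for $i=0$. If it holds for $i$, then $LK(d_i+f_i)\le9K^2c\sqrt{\alpha_{k_i}}=s_0\sqrt{\alpha_{k_i}}$. So Lemma 2 applies and gives

$$d_{i+1}\le\frac{d_i}8+Kf_i\le\frac{\alpha_{k_{i+1}}}{4\alpha_0}d_0+\frac{11}4Kf_{i+1},$$

which completes the induction. Lemma 2 also gives $\|x_k-x^*\|\le K(d_i+f_i)$ inside the block. By (2.11), the theorem follows with $C=8K^2$. □

To remove the restriction on $x_0$, we compare the iterates with stationary points of the Tikhonov functional, as in [12, 16]. The next lemma uses the convexity of the Lagrangian for small multipliers, an idea related to Polyak's convexity principle [15].

**Lemma 3.** *Let (2.3) and (2.4) hold with $L\|w\|\le\theta<1$ and $R\ge R_0:=2\|A\|\|w\|/(1-\theta)$. Put $F_0=F-F(x^*)$. For each $\alpha>0$ there are $\bar x_\alpha\in B(x^*,R_0)$ and $\bar w_\alpha\in H_2$ with*

$$\bar x_\alpha-u_0=F'(\bar x_\alpha)^*\bar w_\alpha,\quad F_0(\bar x_\alpha)=-\alpha\bar w_\alpha,\quad\|\bar w_\alpha\|\le\|w\|,\quad\|\bar x_\alpha-u_0\|\le\|x^*-u_0\|.$$

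*With $\bar x_0=x^*$ they satisfy*

$$\|\bar x_\alpha-\bar x_{\alpha'}\|\le\frac{(\alpha-\alpha')\|w\|}{2\sqrt{(1-\theta)\alpha}},\qquad0\le\alpha'\le\alpha,\tag{2.13}$$

*and $\|\bar x_\alpha-x^*\|=o(\sqrt\alpha)$ as $\alpha\to0$.*

*Proof.* The case $w=0$ is trivial. Otherwise let $W=\{q\in H_2:\|q\|\le\|w\|\}$. For $q\in W$ the map $x\mapsto u_0+F'(x)^*q$ is a $\theta$-contraction of $B(x^*,R_0)$ into itself. Its fixed point $x(q)$ is Lipschitz continuous in $q$, and $x(w)=x^*$.

The functional $\ell_q(x)=\frac12\|x-u_0\|^2-\langle q,F_0(x)\rangle$ is $(1-\theta)$-strongly convex on this ball and stationary at $x(q)$. Thus $\ell_q(x)-\ell_q(x(q))\ge\frac{1-\theta}2\|x-x(q)\|^2$. Adding two such inequalities, we get

$$\langle q-q',F_0(x(q))-F_0(x(q'))\rangle\ge(1-\theta)\|x(q)-x(q')\|^2.\tag{2.14}$$

The map $\Phi(q)=F_0(x(q))+\alpha q$ is therefore Lipschitz and strongly monotone on $W$. For small $\lambda>0$, the map sending $q$ to the projection of $q-\lambda\Phi(q)$ onto $W$ is a contraction. At its fixed point $\Phi(q)=-tq$ for some $t\ge0$, and $t=0$ if $\|q\|<\|w\|$.

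By (2.14) with $q'=w$ we have $\langle w-q,q\rangle\ge0$. If $\|q\|=\|w\|$, this forces $q=w$, and then $\alpha w=-tw$, which is impossible. Hence $\Phi(q)=0$, and we set $\bar w_\alpha=q$, $\bar x_\alpha=x(q)$. The inequality $\ell_q(\bar x_\alpha)\le\ell_q(x^*)$ gives $\|\bar x_\alpha-u_0\|\le\|x^*-u_0\|$.

Put $\bar w_0=w$ and $\Delta=\bar w_\alpha-\bar w_{\alpha'}$. Then (2.14) yields

$$(1-\theta)\|\bar x_\alpha-\bar x_{\alpha'}\|^2\le-\alpha\|\Delta\|^2-(\alpha-\alpha')\langle\Delta,\bar w_{\alpha'}\rangle\le\frac{(\alpha-\alpha')^2\|w\|^2}{4\alpha},$$

which is (2.13). In particular, $\bar x_\alpha\to x^*$ as $\alpha\to0$. Every weak limit point $q$ of $\bar w_\alpha$ then satisfies $A^*q=x^*-u_0$, so $\|q\|\ge\|w\|$ by (2.4). Thus $\|\bar w_\alpha\|\to\|w\|$, and (2.14) gives

$$(1-\theta)\|\bar x_\alpha-x^*\|^2\le\alpha\langle w-\bar w_\alpha,\bar w_\alpha\rangle\le\alpha\|w\|\big(\|w\|-\|\bar w_\alpha\|\big)=o(\alpha).\qquad\square$$

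**Theorem 2.** *Let $0\le\theta<1$ and $\mu^2+\theta^2/4<1$. Let $0<\varepsilon<\bar\varepsilon$, where $\bar\varepsilon$ is given by (2.7) with $a=-\theta$, $b=\theta$. There are $c_1,\eta_1>0$, depending only on $\theta,\mu,\varepsilon$, with the following property.*

*Let (2.2)–(2.4) and (2.8) hold with $L\|w\|\le\theta$ and $\eta\le\eta_1$. Let $x_0$ be arbitrary, and let $\alpha_0$ and $R$ be so large that*

$$L\big(\|x_0-x^*\|+\|x^*-u_0\|\big)\le c_1\sqrt{\alpha_0},\qquad R\ge R_0+\sqrt{\alpha_0}/L.$$

*Then*

$$\|x_k-x^*\|\le C'\Big(\alpha_k+\beta(\alpha_k)+\frac{\delta}{\sqrt{\alpha_k}}\Big)$$

*for all $k$ with $L\delta\le c_1\alpha_k$, where $C'$ is independent of $k$, $\delta$ and the $D_k$. In particular, $x_k\to x^*$ if $\delta=0$.*

*Proof.* Put $c_1=c/(7K)$ and $\eta_1=\min\{\eta_0,\,c_1\sqrt{1-\theta}/(T+2)\}$, so that $\omega\le c_1\sqrt{1-\theta}$. We consider only indices with $L\delta\le c_1\alpha_k$. We first show that

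$$L\|x_j-\bar x_{\alpha_j}\|\le6Kc_1\sqrt{\alpha_j},\qquad j=k_0,k_1,\dots\tag{2.15}$$

For $j=0$ this follows from $\|x_0-\bar x_{\alpha_0}\|\le\|x_0-x^*\|+2\|x^*-u_0\|$.

Assume (2.15) for $j=k_i$. Put $n=k_{i+1}$ and $(\bar x,\bar w)=(\bar x_{\alpha_j},\bar w_{\alpha_j})$. The ball of Lemma 2 lies in $B(x^*,R)$, and (2.5) holds there for $\bar w$ because $L\|\bar w\|\le\theta$. Since

$$F(\bar x)+\alpha_k\bar w=F(x^*)+(\alpha_k-\alpha_j)\bar w,$$

condition (2.12) holds with $f=(\delta+\omega\alpha_j\|w\|)/\sqrt{\alpha_j}\le2c_1\sqrt{\alpha_j}/L$. As $8K^2c_1\le s_0$, Lemma 2 applies. Together with (2.13) and (2.11), it gives

$$L\|x_n-\bar x_{\alpha_n}\|\le\big(\tfrac34K+2K+\tfrac12\big)c_1\sqrt{\alpha_j}\le6Kc_1\sqrt{\alpha_n}.$$

This proves (2.15). The first estimate of Lemma 2 and (2.13) with $\alpha'=0$ also give

$$L\|x_k-x^*\|\le2\sqrt{\alpha_0/(1-\theta)}.\tag{2.16}$$

By Lemma 3 there is a positive $\alpha^\sharp\le\min\{\bar\alpha,\alpha_0\}$, independent of $\delta$, such that $L\|\bar x_\alpha-x^*\|\le c_1\sqrt\alpha$ for $\alpha\le\alpha^\sharp$. Let $j$ be the first of the indices $k_i$ with $\alpha_j\le\alpha^\sharp$. Then $\alpha_j\ge\alpha^\sharp/2$, so for $k<j$ the assertion follows from (2.16).

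For $k\ge j$, relation (2.15) gives $L\|x_j-x^*\|\le7Kc_1\sqrt{\alpha_j}=c\sqrt{\alpha_j}$. The assertion then follows from Theorem 1, applied to the iteration starting at $x_j$. □

**Remark 1.** Suppose in either theorem that $x^*-u_0=(A^*A)^pv$ with $1/2\le p\le1$. Then $\beta(\alpha)\le\alpha^p\|v\|$. For $\delta=0$, the choice $\varepsilon_k=\varepsilon$, $\alpha_k=\alpha_0\exp(-\eta\varepsilon k)$ therefore gives linear convergence.

For small $\delta>0$, stop at the first index $N$ with $\alpha_N\le(2L/c_*)\delta^{2/(2p+1)}$, where $c_*=c$ in Theorem 1 and $c_*=c_1$ in Theorem 2. Since $\alpha_N\ge\alpha_{N-1}/2$, we have $L\delta\le c_*\alpha_N$, and we obtain the optimal order

$$\|x_N-x^*\|=O\big(\delta^{2p/(2p+1)}\big).$$

With the geometric choice of $\alpha_k$ this takes $O(|\ln\delta|)$ steps, and the tolerance $\mu$ stays fixed throughout.

**Remark 2.** In [10, Theorem 1] one has $x^*-u_0=A^*Av$. Take $w=Av$, let $L$ be the bound for $\|F''\|$ assumed there, and let $\theta$ be $L\|v\|$ times the bound for $\|F'\|$. The hypotheses of that theorem imply

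$$2\varepsilon_0(1+\mu)\sqrt\theta<1-\|v\|\le\varepsilon_0(1-\mu).$$

Thus $\theta<s^2/4$ with $s=(1-\mu)/(1+\mu)$, which is (1.3). It follows that (1.4) holds, that $\mu+\kappa\le1$, and that

$$\bar\varepsilon=\frac{(1+s)(1-\theta/2)}{(1+\theta)(1+\theta/2)}\ge\frac{1+s}{1+3\theta}>1.$$

So Theorem 2 admits all values of $\theta$, $\mu$ and $\varepsilon_k$ allowed in [10], including undamped steps.

## 3 Exactness of the Bound

Condition (2.6) cannot be weakened, even for one quadratic equation in two unknowns and the source representation used in [10].

**Theorem 3.** *Let $a<b<1$, $0<\mu<1$ and $\mu^2+\kappa^2\ge1$. There are a quadratic function $F:\mathbb R^2\to\mathbb R$, a zero $x^*$ of $F$ and a test function $u_0$ with the following properties.*

1. *$x^*-u_0=A^*Av$ for some $v$, and (2.3)–(2.5) hold on $\mathbb R^2$ with $w=Av$, $\delta=0$ and $L\|w\|=\max\{|a|,|b|\}$.*
2. *Let $x_0$ be any point and let $\varepsilon_k,\alpha_k$ be any positive sequences with $\alpha_k\to0$. If $\mu^2+\kappa^2=1$, assume also that $\inf_k\varepsilon_k>0$. Then there are $D_k$ satisfying (2.2) for which the iterates (2.1) do not converge to $x^*$.*

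*Proof.* Put $\kappa'=\sqrt{1-\kappa^2}$, so that $0<\kappa'\le\mu$. Let

$$v=\begin{pmatrix}0\\1\end{pmatrix},\qquad H=mI+\rho\begin{pmatrix}\kappa&\kappa'\\\kappa'&-\kappa\end{pmatrix},\qquad U=\begin{pmatrix}\kappa'&\kappa\\-\kappa&\kappa'\end{pmatrix}.$$

The matrix $H$ has eigenvalues $a$ and $b$, and $U$ is a rotation. Define

$$F(x)=\langle v,x\rangle+\tfrac12\langle Hx,x\rangle,\qquad x^*=0,\qquad u_0=-v.$$

Then $w=1$ and $L=\|H\|$, and the first assertion holds.

The exact correction $Z(x,\alpha)=M(x,\alpha)^{-1}[F'(x)^*F(x)+\alpha(x-u_0)]$ equals

$$Z(x,\alpha)=x+v-\frac{\langle v+Hx,x+v\rangle-F(x)}{\|v+Hx\|^2+\alpha}\,(v+Hx).$$

This expression is smooth near $(x,\alpha)=(0,0)$, and $Z(0,\alpha)=\alpha v/(1+\alpha)$. At $\alpha=0$ the fraction is $1-\langle v,Hx\rangle+O(\|x\|^2)$. Hence

$$J:=\partial_xZ(0,0)=I-(I-vv^T)H=\begin{pmatrix}1-H_{11}&-H_{12}\\0&1\end{pmatrix}.$$

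Using $\rho=(2-m)\kappa$, we find

$$\operatorname{tr}J=(2-m)\kappa'^2,\qquad\operatorname{tr}(UJ)=(2-m)\kappa',\qquad\det J\ge1-b>0.$$

Put $G=I-\mu U$ and $Y=-GJ$. Since $\det G=1-2\mu\kappa'+\mu^2>0$, we have

$$\det Y>0,\qquad\operatorname{tr}Y=(2-m)\kappa'(\mu-\kappa')\ge0.$$

Call a step *standard* if $D_k=GM_k^{-1}$. Such a step satisfies (2.2) and is given by $\Psi_k(x)=x-\varepsilon_kGZ(x,\alpha_k)$. We claim that there are a norm $|\cdot|_*$, a ball $B$ centred at $0$ and an index $k_*$ such that

$$|\Psi_k(x)-\Psi_k(y)|_*\ge|x-y|_*,\qquad x,y\in B,\quad k\ge k_*.\tag{3.1}$$

Indeed, $\Psi_k(x)-\Psi_k(y)=(I+\varepsilon_kY')(x-y)$, where $Y'$ is as close to $Y$ as we wish if $B$ is small and $k_*$ is large. There are two cases.

If $\mu>\kappa'$, both eigenvalues of $Y$ have positive real part. By Lyapunov's theorem, the form $\langle Yd,d\rangle_*$ is positive definite for a suitable inner product. The same then holds for $Y'$, and (3.1) follows.

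If $\mu=\kappa'$, the eigenvalues are $\pm i\lambda$ with $\lambda>0$, and $Y$ is skew-adjoint for a suitable inner product. Then $|d+\varepsilon_kYd|_*=(1+\varepsilon_k^2\lambda^2)^{1/2}|d|_*$. So (3.1) holds as soon as

$$|Y'-Y|_*\le\inf_k\frac{(1+\varepsilon_k^2\lambda^2)^{1/2}-1}{\varepsilon_k},$$

and this infimum is positive because $\inf_k\varepsilon_k>0$.

Now run the method with standard steps. If the iterates do not tend to $0$, we are done. Otherwise choose $j\ge k_*$ such that $x_k\in B$ for all $k\ge j$ and $Z(x_j,\alpha_j)\ne0$. Such an index exists: if $Z(x_k,\alpha_k)=0$ for all large $k$, then $x_k=0$ eventually, contrary to $Z(0,\alpha_k)\neq0$.

Replace step $j$ by the exact step $D_j=M_j^{-1}$ and continue with standard steps. The new sequence has $x'_{j+1}\ne x_{j+1}$. If it does not tend to $0$, we are done. If it does, then $x'_l\notin B$ for some $l>j$, since otherwise (3.1) would make $|x'_k-x_k|_*$ positive and nondecreasing for $k>j$. In that case keep the steps up to index $l$ and repeat the construction at a later index.

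Either the process ends with a sequence that does not tend to $0$, or it defines a sequence that lies outside $B$ infinitely often. □

**Corollary.** *For $\theta\ge0$ and $0\le\mu<1$ the following statements are equivalent.*

1. *$\theta<1$ and $\mu^2+\theta^2/4<1$.*
2. *Whenever $F'$ is $L$-Lipschitz on the whole space, $F(x^*)=0$, (1.2) holds and $x_0$ is given, there are a constant relaxation parameter $\varepsilon_k=\varepsilon>0$ and positive numbers $\alpha_k\to0$ such that $x_k\to x^*$ for all $D_k$ satisfying (2.2).*

*Proof.* Theorem 2, applied with the source element of least norm, shows that the first statement implies the second. If $\theta<1$ and $\mu^2+\theta^2/4\ge1$, the second statement fails by Theorem 3 with $a=-\theta$, $b=\theta$.

If $\theta\ge1$, take the same example with $H=I$, so that $L\|w\|=1$. Then $Z(x,\alpha)$ is parallel to $x-u_0$. With $D_k=M_k^{-1}$ all iterates lie on the line through $u_0$ and $x_0$. This line misses $x^*$ whenever the first coordinate of $x_0$ is nonzero. □

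## 4 Concluding Remarks

Under the Lipschitz, source and curvature conditions (2.3)–(2.5), the critical relative error of method (2.1) is

$$\sqrt{1-\kappa^2}=\frac{2\sqrt{(2-a)(2-b)}}{4-a-b}.$$

This number is the cosine, in the sense of Gustafson [6], of a positive operator with spectral bounds $2-b$ and $2-a$. Below it, suitable damping and regularization compensate for every admissible error. Above it, the errors can rotate the corrections so that the solution repels the iterates, however small the steps are.

Optimality is claimed only for the tolerance and for the condition $\theta<1$ in the Corollary. The bound $\bar\varepsilon$ is sufficient and need not be the largest possible. The constants $\eta_0$ and $\eta_1$ have not been optimized, so in the region (1.3) the explicit convergence factor of [10] may be smaller than the one our proof gives. The stopping rule of Remark 1 is a priori, and a posteriori rules are not treated here.
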